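\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newenvironment{pf}[1]
{\par\medskip\noindent\textbf{Proof of #1.}}{\hfill\qed\par\medskip}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\dl}{\delta}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\OT}{\mathrm{OT}}

\title{\bf From Tsallis to KL by One Truncation: A Short Proof of Convergence
and Error Estimates for Regularized Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the results of Suguro and Yachimura on the limit
$q\downarrow1$ of Tsallis-regularized optimal transport: $\Gamma$-convergence to
the Kullback--Leibler (KL) regularized functional, convergence of the minimizers,
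and $O(q-1)$ estimates for the transport and information projection values. All of
them follow from one construction. We cut off the density of a coupling, add back
the two marginals of the part removed, and normalize. Above an explicit cut-off
level, this yields a coupling with bounded density and no larger KL-regularized
cost. The proof uses no duality, no Schr\"odinger potentials, and no diagonal
argument. It also replaces the error constants, previously exponential in
$\|c\|_\infty/\ep$, by polynomial ones.
\end{abstract}

\section{Introduction}\label{intro}

Regularizing optimal transport by the Kullback--Leibler (KL) divergence makes the
problem strictly convex and fast to solve \cite{Cuturi}. The Tsallis divergences
\cite{Tsallis} provide a family of alternative penalties \cite{Muzellec}, indexed
by an exponent $q$, with KL at $q=1$. This paper concerns the behavior of the
regularized problem as $q$ decreases to $1$.

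We fix the following setting throughout. Let $X_1,X_2$ be Polish spaces with Borel
probability measures $\mu_1,\mu_2$, and put $X=X_1\times X_2$ and
$m=\mu_1\otimes\mu_2$. Let $\mathcal P(X)$ be the space of Borel probability
measures on $X$ with the narrow topology, and let $\Pi=\Pi(\mu_1,\mu_2)$ be the
set of couplings. Let $c\in C_b(X)$ be nonnegative and let $\ep>0$. For $t\geq0$,
write
\[
\phi_1(t)=t\log t,\qquad \phi_q(t)=\frac{t^q-t}{q-1}\quad(q>1),
\]
where $0\log0=0$. For $\pi\in\mathcal P(X)$ and a finite positive measure $\nu$
on $X$, set
\[
D_q(\pi,\nu)=\int_X\phi_q\Big(\frac{d\pi}{d\nu}\Big)\,d\nu
\quad\text{if }\pi\ll\nu,
\]
and $D_q(\pi,\nu)=+\infty$ otherwise. Thus $D_1=\KL$, and $D_q$ is the Tsallis
divergence when $q>1$. For $q\geq1$, the regularized functional is
\[
F_q(\pi)=
\begin{cases}
\displaystyle\int_X c\,d\pi+\ep D_q(\pi,m)&\text{if }\pi\in\Pi,\\
+\infty&\text{otherwise}.
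\end{cases}
\]
Its infimum is denoted by $\OT_{q,\ep}$ if $q>1$ and by $\OT_\ep$ if $q=1$. The
associated information projection problems ask for the coupling of least
divergence from the kernels
\[
K_\ep=e^{-c/\ep}m,\qquad
K_{q,\ep}=\Big(1+(q-1)\frac c\ep\Big)^{-\frac1{q-1}}m.
\]

For these penalties, the limit $\ep\downarrow0$ is treated in
\cite{CGN,SY23}, and an interpolation between unregularized and KL-regularized
transport by R\'enyi divergences is studied in \cite{BreschStein}. The limit
$q\downarrow1$ at fixed $\ep$ was analyzed by Suguro and Yachimura \cite{SY}. Our
purpose is to prove their three theorems by a single elementary argument. The
first theorem uses the following notion; see \cite{DalMaso}.

\begin{dfn}[$\Gamma$-convergence]
The functionals $F_{q_k}$ $\Gamma$-converge to $F_1$ in the narrow topology if
every $\pi\in\mathcal P(X)$ has the two properties below.
\begin{description}
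\item[(liminf inequality)] $F_1(\pi)\leq\liminf_k F_{q_k}(\pi_k)$ whenever
$\pi_k\to\pi$ narrowly.
\item[(limsup inequality)] $F_1(\pi)\geq\limsup_k F_{q_k}(\pi_k)$ for some
sequence $\pi_k\to\pi$ narrowly, called a recovery sequence.
\end{description}
\end{dfn}

\begin{thm}\label{thm:gamma}
Let $q_k\in(1,2]$ and $q_k\downarrow1$. Then $F_{q_k}$ $\Gamma$-converges to
$F_1$ in the narrow topology. Each $F_q$ with $q\geq1$ has exactly one minimizer
$\pi_q^*$, and $\pi_{q_k}^*\to\pi_1^*$ narrowly.
\end{thm}

The other two theorems bound the error in the optimal values.

\begin{thm}\label{thm:value}
For every $q>1$,
\[
0\leq\OT_{q,\ep}-\OT_\ep\leq\frac{7\|c\|_\infty^2}{\ep}\,(q-1).
\]
\end{thm}

\begin{thm}\label{thm:proj}
For every $q>1$,
\[
\Big|\ep\inf_{\pi\in\Pi}D_q(\pi,K_{q,\ep})-\ep\inf_{\pi\in\Pi}\KL(\pi,K_\ep)\Big|
\leq\Big(\|c\|_\infty+\frac{8\|c\|_\infty^2}{\ep}\Big)(q-1).
\]
\end{thm}

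Theorem~\ref{thm:gamma} is \cite[Theorem~1.3]{SY}. Here and below, let
\[
L=\|c\|_\infty/\ep .
\]
In \cite[Theorems~1.4 and~1.5]{SY}, the two estimates are proved for $1<q\leq2$
with the respective constants $\ep H_\ep$ and $\ep H_\ep+\|c\|_\infty e^{5L}$,
where $H_\ep=\max\{\tfrac{25}2L^2,\,5L(e^{5L}-1)\}$. Since
$\ep H_\ep\geq\frac{25}2\|c\|_\infty^2/\ep$, Theorems~\ref{thm:value}
and~\ref{thm:proj} imply those results, constants included.

The difficulty in all three theorems is to obtain couplings with bounded density,
and \cite{SY} does this in two separate ways. For the error estimates, it relies
on the existence and boundedness of Schr\"odinger potentials, taken from the
duality theory of Di Marino and Gerolin \cite{DMG}. For $\Gamma$-convergence, it
cuts off the density and restores the marginals by adding the product
$a(x)b(y)/\dl$, where $a,b$ are the missing marginal densities and $\dl$ is the
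missing mass; the same repair appears in the rounding scheme of \cite{AWR}. The
cut-off level does not control this product, and the proof continues with a
term-by-term limit of the entropies and a diagonal argument. The block
approximation of Carlier, Duval, Peyr\'e and Schmitzer \cite{CDPS} is another
standard source of couplings with bounded density, but its bound depends on the
masses of the blocks.

We add the \emph{sum} $a(x)+b(y)$ instead, and divide by $1+\dl$. The sum is at
most $2$, so the new density is controlled by the cut-off level. Moreover, a
function of one variable has the same integral against every coupling, so the sum
drops out of the entropy estimate. As a result, the truncation does not increase
$F_1$ once the level is at least $2e^{2L}$. Letting the level grow gives an
explicit recovery sequence, and keeping it fixed gives the error estimates.
Correcting marginals by functions of one variable is an old device in the
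construction of distributions with given marginals; see R\"uschendorf
\cite{Rueschendorf}. We have not found the entropy inequality
\eqref{eq:entropy} for this truncation in the literature.

Section~\ref{pre} contains the two lemmas on which the proofs rest.
Theorem~\ref{thm:gamma} is proved in Section~\ref{sec:gamma}, and
Theorems~\ref{thm:value} and~\ref{thm:proj} in Section~\ref{sec:error}.

\section{Preliminaries}\label{pre}

\subsection{Basic properties of the divergences}\label{sec:basic}

We use three standard facts. First, $\Pi$ is a compact subset of the metrizable
space $\mathcal P(X)$ \cite[Chapter~4]{Villani}. Second, $D_q(\cdot,m)$ is
narrowly lower semicontinuous for $q\geq1$, because $\phi_q$ is continuous,
convex and superlinear \cite[Section~2]{LMS}. Third, a probability measure
$\pi=\rho m$ satisfies Pinsker's inequality \cite[Lemma~2.5]{Tsybakov}
\begin{equation}\label{eq:pinsker}
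\int_X(1-\rho)_+\,dm\leq\sqrt{\KL(\pi,m)/2},
\end{equation}
where $z_+=\max\{z,0\}$. This last fact serves only to improve a constant.

By the first two facts, $F_q$ is lower semicontinuous and attains its minimum,
which is at most $F_q(m)=\int_X c\,dm\leq\|c\|_\infty$. The minimizer $\pi_q^*$
is unique because $\phi_q$ is strictly convex. Jensen's inequality gives
$D_q(\cdot,m)\geq0$, and hence $F_q\geq0$.

The next lemma is an instance of the known method of comparing two divergences
through the second derivatives of their generators; see, for example,
\cite{TanejaKumar}. Sharp bounds of this type are given by Sason and Verd\'u
\cite{SasonVerdu}.

\begin{lem}\label{lem:compare}
Let $q>1$ and $\pi\in\mathcal P(X)$. Then $\KL(\pi,m)\leq D_q(\pi,m)$. If
$\pi=\rho m$ with $\rho\leq B$ $m$-a.e., then
\[
D_q(\pi,m)\leq qB^{q-1}\,\KL(\pi,m).
\]
\end{lem}

\begin{pf}{Lemma~\ref{lem:compare}}
The first claim follows from $t^{q-1}\geq1+(q-1)\log t$. For the second, note
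that $B\geq1$ and put $g=qB^{q-1}\phi_1-\phi_q$. Since
$g''(t)=q(B^{q-1}-t^{q-1})/t$, the function $g$ is convex on $[0,B]$. By Jensen's
inequality, $\int_X g(\rho)\,dm\geq g(1)=0$.
\end{pf}

\subsection{An additive truncation of couplings}

Set $M_0=2e^{2L}$.

\begin{lem}\label{lem:trunc}
Suppose that $F_1(\pi)<+\infty$. There are couplings $\pi^M\in\Pi$, defined for
$M\geq M_0$, such that
\[
\frac{d\pi^M}{dm}\leq2M,\qquad F_1(\pi^M)\leq F_1(\pi),
\]
and $\pi^M\to\pi$ in total variation as $M\to\infty$.
\end{lem}

\begin{pf}{Lemma~\ref{lem:trunc}}
Write $\pi=\rho m$. Pointwise statements below hold almost everywhere. Since
$\pi\in\Pi$, the integral of $\rho$ in either variable equals $1$. Let
$r=(\rho-M)_+$ and
\[
a(x)=\int_{X_2}r(x,y)\,d\mu_2(y),\qquad
b(y)=\int_{X_1}r(x,y)\,d\mu_1(x),\qquad
\dl=\int_X r\,dm,
\]
so that $0\leq a,b,\dl\leq1$. Define $\pi^M=\sigma m$ by
\begin{equation}\label{eq:sigma}
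(1+\dl)\,\sigma=\min\{\rho,M\}+a+b=\rho-r+a+b.
\end{equation}
Then $0\leq\sigma\leq M+2\leq2M$. The right-hand side of \eqref{eq:sigma} has
integral $1-a+a+\dl=1+\dl$ in $y$, and likewise in $x$. Hence $\pi^M\in\Pi$.
Also $(1+\dl)(\sigma-\rho)=a+b-r-\dl\rho$, so
$\int_X|\sigma-\rho|\,dm\leq4\dl$, which tends to $0$ as $M\to\infty$.

To estimate the entropy, multiply \eqref{eq:sigma} by $\log\sigma$ on
$\{\sigma>0\}$. The inequality $\log t\leq t-1$ gives
$\rho\log\sigma\leq\rho\log\rho+\sigma-\rho$ and $\log\sigma\leq\sigma-1$. In
addition, $\sigma\geq M/2$ wherever $r>0$. Therefore
\[
(1+\dl)\,\sigma\log\sigma
\leq\rho\log\rho-r\log\frac M2+(\sigma-\rho)+(a+b)(\sigma-1).
\]
This also holds on $\{\sigma=0\}$, where $\rho=r=a=b=0$. The last two terms have
integral zero, because $\pi^M$, $\pi$ and $m$ have the same marginals. Thus
\begin{equation}\label{eq:entropy}
(1+\dl)\,\KL(\pi^M,m)\leq\KL(\pi,m)-\dl\log\frac M2 .
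\end{equation}
Since $c\geq0$, \eqref{eq:sigma} also gives
$(1+\dl)\int_X c\,d\pi^M\leq\int_X c\,d\pi+2\dl\|c\|_\infty$. Adding $\ep$ times
\eqref{eq:entropy} and using $M\geq M_0$, we find
\[
F_1(\pi^M)\leq(1+\dl)F_1(\pi^M)
\leq F_1(\pi)+\ep\dl\Big(2L-\log\frac M2\Big)\leq F_1(\pi).
\]
\end{pf}

\section{$\Gamma$-convergence of the regularized functionals}\label{sec:gamma}

\begin{pf}{Theorem~\ref{thm:gamma}}
The liminf inequality holds because $F_{q_k}\geq F_1$ and $F_1$ is lower
semicontinuous.

For the limsup inequality, take $\pi_k=\pi$ if $F_1(\pi)=+\infty$. Otherwise take
$\pi_k=\pi^{M_k}$ with $M_k=M_0/(q_k-1)\geq M_0$. Then $\pi_k\to\pi$ in total
variation, hence narrowly. The numbers $\theta_k=q_k(2M_k)^{q_k-1}\geq1$ tend to
$1$, and Lemmas~\ref{lem:compare} and~\ref{lem:trunc}, with $c\geq0$, give
\[
F_{q_k}(\pi_k)\leq\theta_kF_1(\pi_k)\leq\theta_kF_1(\pi)\longrightarrow F_1(\pi).
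\]

Existence and uniqueness of the minimizers were shown in
Section~\ref{sec:basic}. Let $\bar\pi$ be a cluster point of $\{\pi_{q_k}^*\}$,
and let $\{\pi_k\}$ be a recovery sequence for $\pi_1^*$. Then
\[
F_1(\bar\pi)\leq\limsup_{k\to\infty}F_{q_k}(\pi_{q_k}^*)
\leq\limsup_{k\to\infty}F_{q_k}(\pi_k)\leq F_1(\pi_1^*),
\]
so $\bar\pi=\pi_1^*$. As $\Pi$ is compact, $\pi_{q_k}^*\to\pi_1^*$ narrowly.
\end{pf}

\section{Error estimates as $q\downarrow1$}\label{sec:error}

\subsection{Error estimate for the transport values}

\begin{pf}{Theorem~\ref{thm:value}}
The lower bound follows from $F_q\geq F_1$. For the upper bound, write
$\pi_1^*=\rho m$. Truncating $\pi_1^*$ at level $M_0$ does not increase $F_1$, so
by uniqueness it leaves $\pi_1^*$ unchanged. Hence $\rho\leq B:=4e^{2L}$. Put
\[
I=\frac1\ep\int_X c\,(1-\rho)\,dm .
\]
The inequality $F_1(\pi_1^*)\leq F_1(m)$ says that $\KL(\pi_1^*,m)\leq I$. By
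\eqref{eq:pinsker}, it follows that
$0\leq I\leq L\int_X(1-\rho)_+\,dm\leq L\min\{1,\sqrt{I/2}\}$. Consequently,
\begin{equation}\label{eq:I}
I\leq L\qquad\text{and}\qquad I\leq L^2/2.
\end{equation}

Now test $F_q$ with the two couplings $m$ and $\pi_1^*$. Let $s=(q-1)(3+2L)$, so
that $qB^{q-1}\leq e^s$ because $q\leq e^{q-1}$ and $4\leq e^2$. Using
Lemma~\ref{lem:compare} for the second coupling, we have
\[
F_q(m)-F_1(\pi_1^*)\leq\ep I,\qquad
F_q(\pi_1^*)-F_1(\pi_1^*)\leq\ep(e^s-1)I .
\]
Since $\min\{1,e^s-1\}\leq2s$, we conclude from \eqref{eq:I} that
\[
\OT_{q,\ep}-\OT_\ep\leq2\ep sI=\ep(q-1)(6I+4LI)\leq7\ep L^2(q-1).
\]
\end{pf}

\subsection{Error estimate for the projection values}

The identity \eqref{eq:identity} and the lower bound below follow
\cite[Section~4.2]{SY}. For the upper bound, we do not need the pointwise
estimate on the Tsallis minimizer that is used there.

\begin{pf}{Theorem~\ref{thm:proj}}
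Both kernels are equivalent to $m$, so only couplings $\pi=\rho m$ matter.
Substituting the densities of the kernels gives $\ep\KL(\pi,K_\ep)=F_1(\pi)$ and
\begin{equation}\label{eq:identity}
\ep D_q(\pi,K_{q,\ep})
=\frac{\ep}{q-1}\int_X\Big[\rho^q\Big(1+(q-1)\frac c\ep\Big)-\rho\Big]dm
=F_q(\pi)+\int_X c\,(\rho^q-\rho)\,dm,
\end{equation}
with values in $(-\infty,+\infty]$. For $t\geq0$, we have
$t^q\geq1+q(t-1)\geq t-(q-1)$. Thus $\rho^q-\rho+(q-1)$ is nonnegative, and its
integral is $(q-1)(1+D_q(\pi,m))$. Since $0\leq c\leq\|c\|_\infty$, this yields
\[
-(q-1)\|c\|_\infty\leq\int_X c\,(\rho^q-\rho)\,dm
\leq(q-1)\|c\|_\infty\big(1+D_q(\pi,m)\big).
\]
We apply the left inequality to every $\pi$, and the right one to $\pi_q^*$, for
which $D_q(\pi_q^*,m)\leq F_q(m)/\ep\leq L$. By \eqref{eq:identity},
\[
-(q-1)\|c\|_\infty\leq\ep\inf_{\pi\in\Pi}D_q(\pi,K_{q,\ep})-\OT_{q,\ep}
\leq(q-1)\|c\|_\infty(1+L).
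\]
It remains to add the inequalities of Theorem~\ref{thm:value} and to use
$\OT_\ep=\ep\inf_{\pi\in\Pi}\KL(\pi,K_\ep)$.
\end{pf}

\begin{thebibliography}{99}

\bibitem{AWR}
J.~Altschuler, J.~Weed, and P.~Rigollet.
Near-linear time approximation algorithms for optimal transport via Sinkhorn
iteration. In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\bibitem{BreschStein}
J.~Bresch and V.~Stein.
Interpolating between optimal transport and KL regularized optimal transport using
R\'enyi divergences. arXiv:2404.18834, 2024.

\bibitem{CGN}
C.~Cardoso-Perell\'o, A.~Gonz\'alez-Sanz, and M.~Nutz.
Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

\bibitem{CDPS}
G.~Carlier, V.~Duval, G.~Peyr\'e, and B.~Schmitzer.
Convergence of entropic schemes for optimal transport and gradient flows.
\emph{SIAM J. Math. Anal.}, 49:1385--1418, 2017.

\bibitem{Cuturi}
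M.~Cuturi.
Sinkhorn distances: Lightspeed computation of optimal transport.
In \emph{Advances in Neural Information Processing Systems 26}, 2013.

\bibitem{DalMaso}
G.~Dal Maso.
\emph{An Introduction to $\Gamma$-Convergence}. Birkh\"auser, 1993.

\bibitem{DMG}
S.~Di Marino and A.~Gerolin.
Optimal transport losses and Sinkhorn algorithm with general convex
regularization. arXiv:2007.00976, 2020.

\bibitem{LMS}
M.~Liero, A.~Mielke, and G.~Savar\'e.
Optimal entropy-transport problems and a new Hellinger--Kantorovich distance
between positive measures. \emph{Invent. Math.}, 211:969--1117, 2018.

\bibitem{Muzellec}
B.~Muzellec, R.~Nock, G.~Patrini, and F.~Nielsen.
Tsallis regularized optimal transport and ecological inference.
In \emph{Proceedings of the 31st AAAI Conference on Artificial Intelligence}, 2017.

\bibitem{Rueschendorf}
L.~R\"uschendorf.
Construction of multivariate distributions with given marginals.
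\emph{Ann. Inst. Statist. Math.}, 37:225--233, 1985.

\bibitem{SasonVerdu}
I.~Sason and S.~Verd\'u.
$f$-divergence inequalities.
\emph{IEEE Trans. Inform. Theory}, 62:5973--6006, 2016.

\bibitem{SY23}
T.~Suguro and T.~Yachimura.
Convergence rate of Tsallis entropic regularized optimal transport.
arXiv:2304.06616, 2023.

\bibitem{SY}
T.~Suguro and T.~Yachimura.
From Tsallis to KL: Convergence and error estimates for Tsallis-regularized
optimal transport. arXiv:2609.06432, 2026.

\bibitem{TanejaKumar}
I.~J.~Taneja and P.~Kumar.
Relative information of type $s$, Csisz\'ar's $f$-divergence, and information
inequalities. \emph{Inform. Sci.}, 166:105--125, 2004.

\bibitem{Tsallis}
C.~Tsallis.
Possible generalization of Boltzmann--Gibbs statistics.
\emph{J. Stat. Phys.}, 52:479--487, 1988.

\bibitem{Tsybakov}
A.~B.~Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Villani}
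C.~Villani.
\emph{Optimal Transport: Old and New}. Springer, 2009.

\end{thebibliography}

\end{document}
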